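\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\dn}{\partial_{\mathbf n}}

\begin{document}

\title{Optimal Sample Complexity of Stabilized Physics Informed Neural Networks for Wave Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilized physics informed neural networks (SPINNs) solve the wave equation on $(0,1)^d\times(0,T)$ from its data at $N$ interior points, $M$ boundary points and $K$ times. For a $C^3$ solution, the convergence theorem of Jiao, Liu, Yang and Yuan takes $N$ and $KM$ of order $\varepsilon^{-4(d+3+\delta)}$ to reach an expected $H^1$ error $\varepsilon$. We determine the optimal exponent of each of the three sample sizes. For a $C^s$ solution, $s\ge3$, a $ReLU^3$ network minimizing a spectrally filtered SPINNs loss has expected error of order at most
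\[
N^{-\frac{s-1}{d}\cdot\frac{2s+d-4}{2s+d-3}}+K^{-(s-\frac32)}+M^{-\frac{s-1}{d-1}}.
\]
No method using such samples does better, wherever the points are placed. The lower bound matches up to the square root of a logarithm on the $C^s$ ball, and up to a constant on a larger class. We also show that the original loss needs only $N,K,M$ of order $\varepsilon^{-(d+3)}\log^2(1/\varepsilon)$ when $s=3$.
\end{abstract}

\section{Introduction}

Wave propagation is a basic problem of scientific computing, and physics informed neural networks (PINNs) \cite{RPK} are a common mesh-free approach to it. A PINN sees the source, initial data and boundary data only at finitely many points. A convergence theory should therefore say how many points are sufficient for a given accuracy, and how many are necessary.

Jiao, Liu, Yang and Yuan \cite{JLYY} introduced stabilized PINNs (SPINNs), which measure the initial displacement and the boundary condition in $H^1$. Their main theorem prescribes a network size and sample sizes for an expected $H^1$ error $\varepsilon$. Other error estimates for PINNs applied to wave equations appear in \cite{QZHD,ZMM,LBK}. These are upper bounds, obtained by controlling the error through the norm of the residual.

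Optimal rates are known for several neighbouring problems. For elliptic equations, Heinrich \cite{Hei} studied the complexity of randomized methods, Lu et al.\ \cite{Lu} treated noisy sources, and Bonito et al.\ \cite{BDPS} designed losses that attain deterministic optimal recovery rates. The last approach was extended to parabolic equations in \cite{MK}. Doum\`eche \cite{Dou} recently obtained minimax rates for regression with a hyperbolic prior. There the solution itself is observed with noise, whereas a solver observes only the data of the equation. To our knowledge, the optimal rate for this latter problem has not been determined for waves.

In this work we determine it in the sampling model of \cite{JLYY}. Interpolating the source of a $C^s$ solution and applying an energy estimate gives the order $N^{-(s-2)/d}+K^{-(s-2)}$. Both exponents turn out to be suboptimal, because sampling errors partly cancel in the solution. The gain in $N$ is limited by resonance: an unseen part of the source that oscillates in time with frequency $R$ excites about $R^{d-1}$ spatial modes. This count enters both our upper and our lower bound.

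\medskip\noindent\textbf{Main contributions}

\begin{itemize}
\item We introduce a filtered SPINNs loss, built from the same samples, and prove the rate in the abstract for every integer $s\ge3$ (Theorem \ref{thm:main}). The bound has no logarithms and does not deteriorate as the network grows.
\item We prove that all three sampling exponents are optimal among all methods (Theorem \ref{thm:lower}).
\item We improve the rate for the loss of \cite{JLYY} itself (Theorem \ref{thm:orig}).
\end{itemize}

For $s=3$, which is the hypothesis of \cite{JLYY}, the orders that give error $\varepsilon$ compare as follows. In each row the depth depends only on $d$.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c|c|c}
 & width & $N$ & $K$ & $M$\\\hline
\cite[Theorem 4]{JLYY} & $\varepsilon^{-2(d+1)}$ & $\varepsilon^{-4(d+3+\delta)}$ & \multicolumn{2}{c}{$KM\asymp\varepsilon^{-4(d+3+\delta)}$}\\\hline
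original loss, Theorem \ref{thm:orig} & $\varepsilon^{-(d+1)/2}$ & \multicolumn{3}{c}{$\varepsilon^{-(d+3)}\log^2(1/\varepsilon)$ each}\\\hline
filtered loss, Theorem \ref{thm:main} & $\varepsilon^{-(d+1)/4}$ & $\varepsilon^{-\frac{d(d+3)}{2(d+2)}}$ & $\varepsilon^{-2/3}$ & $\varepsilon^{-(d-1)/2}$
\end{tabular}
\end{center}
In three dimensions the exponent of $N$ falls from more than $24$ to the optimal value $9/5$.

Several tools are borrowed. The boundary estimate is the multiplier argument of Lasiecka, Lions and Triggiani \cite{LLT}. Testing the residual against a finite family of functions is the idea of variational PINNs \cite{KZK}. Correcting an interpolant by Monte Carlo, and proving lower bounds with randomly signed bumps, go back to Bakhvalov \cite{Bak}. That random points allow $L^2$ approximation without logarithmic loss is shown in \cite{KS}.

Section \ref{sec:method} describes the two losses. Section \ref{sec:analysis} contains the convergence analysis, Section \ref{sec:lower} proves optimality, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

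\section{The filtered SPINNs method}\label{sec:method}

\subsection{Preliminary}

Let $\Omega=(0,1)^d$, $\Omega_T=\Omega\times(0,T)$, $\Sigma=\partial\Omega\times(0,T)$ and $\Box=\partial_t^2-\Delta$. Fix an integer $s\ge3$. Unless stated otherwise, positive constants $c,C$ depend only on $d,s,T$, and norms are taken over $\overline{\Omega_T}$.

We write $\mathcal N(\cD,\cW,\{\|\cdot\|_X,\cB\})$ for the fully connected networks with activation $\sigma(z)=\max(z,0)^3$, depth at most $\cD$, width at most $\cW$ and $X$-norm at most $\cB$. All such networks are $C^2$ functions. The orthonormal Dirichlet eigenfunctions of $\Omega$ and their frequencies are
\[
e_j(x)=2^{d/2}\prod_{l=1}^d\sin(\pi j_lx_l),\qquad \omega_j=\pi|j|,\qquad j\in\{1,2,\dots\}^d.
\]

We also need an interpolation operator for points $Z_1,\dots,Z_n\in[0,1]^p$. Fix disjoint balls $B_1,\dots,B_J\subset(0,1)^p$ with the following property: interpolation by polynomials of total degree at most $s-2$, at one arbitrary point from each ball, is uniquely solvable with a uniformly bounded Lebesgue constant. Small balls around a unisolvent set have this property. Call a half-open dyadic cube of side at least $n^{-1/p}$ \emph{good} if each of its $J$ rescaled balls contains a sample point. We define $IF(z)$ by interpolating $F$ in the smallest good cube containing $z$, using the first sample in each ball. If there is no such cube, we put $IF(z)=0$.

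\subsection{SPINNs for wave equations}

We study the problem
\begin{equation}\label{eq:wave}
\Box u=f\ \text{ in }\Omega_T,\qquad u(\cdot,0)=\varphi,\quad u_t(\cdot,0)=\psi\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Sigma.
\end{equation}

\begin{assumption}\label{ass}
Problem \eqref{eq:wave} has a solution $u^*\in C^s(\overline{\Omega_T})$ with $\|u^*\|_{C^s}\le\kappa$.
\end{assumption}

Collect the initial and lateral traces in the vector
\[
\gamma u=\big((u,\nabla u,u_t)|_{t=0},\ (u,\nabla_{\tan}u,u_t)|_\Sigma\big),
\]
where $\nabla_{\tan}$ is the tangential gradient on each face. Let $\|\cdot\|_\Gamma$ be the $L^2$ norm of such vectors. The vector $b=\gamma u^*$ is determined by $\varphi,\psi,g$, and the SPINNs risk is
\[
\cL(u)=\|\Box u-f\|_{L^2}^2+\|\gamma u-b\|_\Gamma^2.
\]

As in \cite{JLYY}, draw independent uniform points $\{X_n\}_{n=1}^N\subset\Omega$, $\{Y_m\}_{m=1}^M\subset\partial\Omega$ and $\{T_k\}_{k=1}^K\subset(0,T)$, with $N,M,K\ge2$. The available samples are
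\begin{equation}\label{eq:data}
f(X_n,T_k),\qquad b(X_n,0),\qquad b(Y_m,T_k).
\end{equation}
The empirical risk $\hat\cL$ replaces each integral in $\cL$ by the average over the corresponding points, multiplied by the measure of the domain. When $d=1$ we use both endpoints of $\Omega$, and all terms and conditions involving $M$ are omitted.

\begin{remark}
The empirical loss displayed in \cite{JLYY} involves the full spatial gradient on $\Sigma$. We use its tangential part, since $g$ gives no access to the normal derivative. If samples of $\dn u^*$ are supplied and included in $\hat\cL$, Theorem \ref{thm:orig} holds with the same proof. The lower bounds in $N$ and $K$ also remain valid with these additional samples.
\end{remark}

\subsection{The filtered loss}

For $R\ge1$ and a finite signed measure $\mu$ on $\Omega_T$, define the seminorm
\[
|\mu|_R^2=\sum_{\omega_j\le R}\int_0^T\Big|\int_{\Omega\times(0,t)}e^{-i\omega_j\tau}e_j(x)\,d\mu(x,\tau)\Big|^2dt.
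\]
A function $F$ is identified with $F\,dx\,dt$. The quantity $|F|_R^2$ is the time-integrated energy that the source $F$ puts into the modes of frequency at most $R$.

Discarding a point if necessary, assume that $N$ and $K$ are even. Let $I_x$ and $I_t$ be the interpolation operators built on the first halves of $\{X_n\}$ and $\{T_k\}$, with $(0,T)$ rescaled to $(0,1)$. Let $I_y$ be built on $\{Y_m\}$ face by face, with $n=M$; it is the identity if $d=1$. We obtain $\hat b$ by applying $I_x$ to the initial components of $b$ and $I_yI_t$ to the lateral ones.

The remaining points correct the interpolant of $f$. Put $J_x=1-I_x$, $J_t=1-I_t$ and
\[
\mu_x=\frac2N\sum_{n>N/2}\delta_{X_n},\qquad \mu_t=\frac{2T}K\sum_{k>K/2}\delta_{T_k},
\]
and define the measure
\begin{equation}\label{eq:fhat}
\hat f=(I_xI_tf)\,dx\otimes dt+(J_xI_tf)\,\mu_x\otimes dt+(I_xJ_tf)\,dx\otimes\mu_t+(J_xJ_tf)\,\mu_x\otimes\mu_t.
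\end{equation}
Both $\hat f$ and $\hat b$ depend on the data only through \eqref{eq:data}. The filtered risk and its empirical version are
\[
\cL_R(u)=|\Box u-f|_R^2+\|\gamma u-b\|_\Gamma^2,\qquad
\hat\cL_R(u)=|\Box u-\hat f|_R^2+\|\gamma u-\hat b\|_\Gamma^2.
\]
The integrals in $\hat\cL_R$ involve only the network and known functions, so they need no further samples. We take
\[
\cP=\mathcal N(\cD,\cW,\{\|\cdot\|_{H^s},\cB\})
\]
and let $\hat u\in\cP$ be any measurable choice satisfying
\begin{equation}\label{eq:erm}
\hat\cL_R(\hat u)\le\inf_{u\in\cP}\hat\cL_R(u)+\varepsilon_{opt},
\end{equation}
where $\varepsilon_{opt}\ge0$ is a prescribed tolerance.

\section{Convergence analysis}\label{sec:analysis}

We start with a stability estimate. In \cite{JLYY} the squared error is bounded by a multiple of $\cL^{1/2}$, with a constant depending on the $C^2$ norm of the network. The multiplier method removes both the square root and this dependence.

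\begin{theorem}[Energy stability]\label{thm:energy}
Every $v\in C^2(\overline{\Omega_T})$ satisfies
$\|v\|_{H^1}\le C\big(\|\Box v\|_{L^2}+\|\gamma v\|_\Gamma\big)$.
\end{theorem}

\begin{proof}
For smooth domains see \cite{LLT}. Appendix \ref{app:energy} gives the argument on the cube.
\end{proof}

\subsection{Risk decomposition}

Define the approximation error and the statistical error by
\[
\varepsilon_{app}=\inf_{u\in\cP}\cL_R(u),\qquad
\varepsilon_{sta}=|\hat f-f|_R^2+\|\hat b-b\|_\Gamma^2.
\]
The triangle inequality gives $|\hat\cL_R(u)^{1/2}-\cL_R(u)^{1/2}|\le\varepsilon_{sta}^{1/2}$ for every $u$. Using this on both sides of \eqref{eq:erm}, we get
\begin{equation}\label{eq:decomp}
\cL_R(\hat u)^{1/2}\le\varepsilon_{app}^{1/2}+2\varepsilon_{sta}^{1/2}+\varepsilon_{opt}^{1/2}.
\end{equation}
Note that $\varepsilon_{sta}$ does not involve the network class.

\subsection{Lower bound of risk}

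The filter discards all modes above $R$. The next theorem shows that this costs only $R^{1-s}$. It imposes no boundary compatibility conditions on $v$, although without them the sine series of $v$ may converge slowly.

\begin{theorem}[Filtered stability]\label{thm:filter}
For $R\ge1$ and $v\in C^2(\overline{\Omega_T})\cap H^s(\Omega_T)$,
\begin{align}
|\Box v|_R&\le C\big(\|v\|_{H^1}+\|\gamma v\|_\Gamma\big),\label{eq:cont}\\
\|v\|_{H^1}&\le C\big(|\Box v|_R+\|\gamma v\|_\Gamma+R^{1-s}\|v\|_{H^s}\big).\label{eq:coer}
\end{align}
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:energy}.
\end{proof}

Applying \eqref{eq:coer} to $v=\hat u-u^*$ and using \eqref{eq:decomp}, we obtain
\begin{equation}\label{eq:oracle}
\|\hat u-u^*\|_{H^1}^2\le C\Big(\varepsilon_{app}+\varepsilon_{sta}+\varepsilon_{opt}+(\cB+\|u^*\|_{H^s})^2R^{2-2s}\Big).
\end{equation}
This holds for any nonempty set $\cP$ of $C^2$ functions with $H^s$ norm at most $\cB$.

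\subsection{Approximation error}

\begin{lemma}\label{lem:app}
There are $\cD_0,\cW_0\ge2$, depending only on $d$ and $s$, with the following property. For $\cW\ge\cW_0$ and $u\in C^s(\overline{\Omega_T})$ there is a $ReLU^3$ network $\bar u\in C^s(\overline{\Omega_T})$, of depth at most $\cD_0$ and width at most $\cW$, such that
\[
\|u-\bar u\|_{C^q}\le C\,\cW^{-2(s-q)/(d+1)}\|u\|_{C^s},\qquad q=0,\dots,s.
\]
\end{lemma}

\begin{proof}
The construction is in Appendix \ref{app:app}.
\end{proof}

Take $u=u^*$. The case $q=s$ gives $\|\bar u\|_{H^s}\le C_0\kappa$ for some $C_0=C_0(d,s,T)$. By \eqref{eq:cont}, $\cL_R(\bar u)\le C\|\bar u-u^*\|_{C^1}^2$, so only first derivatives have to be approximated. Hence
\begin{equation}\label{eq:app}
\varepsilon_{app}\le C\kappa^2\cW^{-4(s-1)/(d+1)}\qquad\text{if }\cD\ge\cD_0,\ \cW\ge\cW_0,\ \cB\ge C_0\kappa.
\end{equation}

\subsection{Statistical error}

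Let
\[
\|u\|_*=\|u\|_{H^s}+\|\Box u\|_{C^{s-2}}+\|\gamma u\|_{C^{s-1}},
\]
where the last norm is the maximum over all components and faces. Clearly $\|u\|_*\le C\|u\|_{C^s}$.

\begin{theorem}\label{thm:sta}
Under Assumption \ref{ass}, for $1\le R\le N^{1/d}$,
\[
\E\,\varepsilon_{sta}\le C\|u^*\|_*^2\Big(R^{d-1}N^{-\frac{2s+d-4}{d}}+N^{-\frac{2(s-1)}d}+K^{-(2s-3)}+M^{-\frac{2(s-1)}{d-1}}\Big).
\]
\end{theorem}

\begin{proof}
The proof is in Appendix \ref{app:sta}.
\end{proof}

The filter retains about $R^d$ modes, but the first term contains only $R^{d-1}$. The reason is that modes with well separated frequencies are almost orthogonal in time.

\subsection{Convergence rate}

Set
\begin{equation}\label{eq:rho}
\alpha=\frac{s-1}{d}\cdot\frac{2s+d-4}{2s+d-3},\qquad
\rho=N^{-\alpha}+K^{-(s-\frac32)}+M^{-\frac{s-1}{d-1}}.
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption \ref{ass} hold. Take $\cD\ge\cD_0$, $\cW\ge\cW_0$, $\cB\ge C_0\kappa$ and $R=N^{\alpha/(s-1)}$. Then every $\hat u$ satisfying \eqref{eq:erm} obeys
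\[
\big(\E\|\hat u-u^*\|_{H^1(\Omega_T)}^2\big)^{1/2}\le C\cB\Big(\rho+\cW^{-\frac{2(s-1)}{d+1}}\Big)+C\varepsilon_{opt}^{1/2}.
\]
In particular, for $0<\varepsilon\le\cB$ we have $\E\|\hat u-u^*\|_{H^1(\Omega_T)}\le\varepsilon$ whenever $\varepsilon_{opt}\le c\varepsilon^2$ and
\[
\cW\ge C\Big(\frac\cB\varepsilon\Big)^{\frac{d+1}{2(s-1)}},\quad
N\ge C\Big(\frac\cB\varepsilon\Big)^{\frac1\alpha},\quad
K\ge C\Big(\frac\cB\varepsilon\Big)^{\frac2{2s-3}},\quad
M\ge C\Big(\frac\cB\varepsilon\Big)^{\frac{d-1}{s-1}}.
\]
\end{theorem}

\begin{proof}
The choice of $R$ means that $R^{2s+d-3}=N^{(2s+d-4)/d}$. Hence $1\le R\le N^{1/d}$ and
\[
R^{d-1}N^{-(2s+d-4)/d}=R^{2-2s}=N^{-2\alpha}\ge N^{-2(s-1)/d}.
\]
Theorem \ref{thm:sta} now gives
\begin{equation}\label{eq:starho}
\E\,\varepsilon_{sta}\le C\|u^*\|_*^2\rho^2.
\end{equation}
Insert \eqref{eq:app} and \eqref{eq:starho} into \eqref{eq:oracle}.
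\end{proof}

The next result keeps the loss and the $C^2$ constraint of \cite{JLYY}.

\begin{theorem}[Original loss]\label{thm:orig}
Let Assumption \ref{ass} hold, and let $\cB>0$ satisfy $\cB\ge2\|u^*\|_{C^2}$. Let $\hat u_0$ minimize $\hat\cL$, up to $\varepsilon_{opt}$, over $\cP_0=\mathcal N(\cD_0,\cW,\{\|\cdot\|_{C^2},\cB\})$. Put $n=\min\{N,K,M\}$. If $\cW$ is large enough in terms of $d,s,T$ and $\kappa/\cB$, then
\[
\E\|\hat u_0-u^*\|_{H^1(\Omega_T)}^2\le C\Big(\kappa^2\cW^{-\frac{4(s-2)}{d+1}}+\frac{\cB^2\cW^2\log\cW\,\log n}{n}+\varepsilon_{opt}\Big).
\]
Thus, for small $\varepsilon$ and $\varepsilon_{opt}\le c\varepsilon^2$, the expected error is at most $\varepsilon$ with
\[
\cW\asymp\varepsilon^{-\frac{d+1}{2(s-2)}},\qquad N,K,M\asymp\varepsilon^{-2-\frac{d+1}{s-2}}\log^2(1/\varepsilon),
\]
where the implied constants also depend on $\kappa$ and $\cB$.
\end{theorem}

\begin{proof}
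Lemma \ref{lem:fast} in Appendix \ref{app:orig} provides a random variable $Z$ such that $\cL\le4\hat\cL+Z$ on $\cP_0$ and $\E Z\le C\cB^2\cW^2\log\cW\log n/n$. For large $\cW$, the approximant $\bar u$ of Lemma \ref{lem:app} satisfies $\|\bar u-u^*\|_{C^2}\le\cB/2$, so it lies in $\cP_0$. Since $\E\hat\cL(\bar u)=\cL(\bar u)$,
\[
\E\cL(\hat u_0)\le4\cL(\bar u)+4\varepsilon_{opt}+\E Z\le C\|\bar u-u^*\|_{C^2}^2+4\varepsilon_{opt}+\E Z.
\]
Apply Lemma \ref{lem:app} with $q=2$ and Theorem \ref{thm:energy} with $v=\hat u_0-u^*$.
\end{proof}

\section{Optimality of the rate}\label{sec:lower}

A \emph{method} first chooses the points $X_n,Y_m,T_k$, deterministically or from any joint distribution. It then maps the samples \eqref{eq:data} measurably, and possibly at random, to some $\hat u\in H^1(\Omega_T)$. For a class $\mathcal V$ of solutions, let
\[
\mathcal E(\mathcal V)=\inf_{\text{methods}}\ \sup_{u^*\in\mathcal V}\E\|\hat u-u^*\|_{H^1(\Omega_T)}.
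\]
We consider $\mathcal U=\{u\in C^s:\|u\|_{C^s}\le1\}$ and $\mathcal U_*=\{u\in C^s:\|u\|_*\le1\}$. The second class contains a fixed multiple of the first.

\begin{theorem}\label{thm:lower}
For all $N,K,M\ge2$, we have $c\rho\le\mathcal E(\mathcal U_*)\le C\rho$ and
\[
c\Big(\frac{N^{-\alpha}}{\sqrt{\log N}}+K^{-(s-\frac32)}+\frac{M^{-\frac{s-1}{d-1}}}{\sqrt{\log M}}\Big)\le\mathcal E(\mathcal U)\le C\rho.
\]
\end{theorem}

The proof uses one family of solutions for each term. Let $n$ stand for one of $N,K,M$, and let $\rho_n$ be the corresponding term of \eqref{eq:rho}. By ``the $n$ points'' we mean the interior points, the times or the boundary points, respectively.

\begin{lemma}\label{lem:family}
In each of the three cases, for all large $n$, there are $U_1,\dots,U_L\in C^\infty(\overline{\Omega_T})$ with $2n\le L\le Cn$, and disjoint subsets $G_1,\dots,G_L$ of $\Omega$, $(0,T)$ or $\partial\Omega$ respectively, with the following properties. Write $u_\xi=\sum_i\xi_iU_i$ for $\xi\in\{\pm1\}^L$.
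\begin{enumerate}
\item[(i)] If none of the $n$ points lies in $G_i$, all samples \eqref{eq:data} generated by $U_i$ vanish.
\item[(ii)] $\|U_i\|_{H^1}^2\ge c\rho_n^2/L$ for all $i$.
\item[(iii)] $\|\Box u_\xi\|_{C^{s-2}}+\|\gamma u_\xi\|_{C^{s-1}}\le C$ for all $\xi$.
\item[(iv)] In the case of $K$, $\|u_\xi\|_{C^s}\le C$ for all $\xi$. In the other two cases, $\|U_i\|_{C^{s+1}}\le n^C$, and $\sum_i|\partial^\beta U_i|^2\le C$ on $\overline{\Omega_T}$ for all $|\beta|\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The three constructions are in Appendix \ref{app:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The upper bound for $\mathcal U$ follows from Theorem \ref{thm:main}. For $\mathcal U_*$, use \eqref{eq:erm} with $\cP=\mathcal U_*$ and $\varepsilon_{opt}=\rho^2$. Then $\varepsilon_{app}=0$, and \eqref{eq:oracle} and \eqref{eq:starho} give the bound.

It suffices to prove the lower bounds term by term. We may assume that $n$ is large, because $\mathcal E$ is nonincreasing in $n$. Fix a method and a number $\Lambda>0$. Apply the method to $u^*=u_\xi/\Lambda$, where the signs $\xi_i$ are independent and uniform.

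Condition on the points and on all other randomness of the method. Let $S$ be the set of $i$ for which $G_i$ contains none of the $n$ points, so that $|S|\ge L/2$. Condition also on $\xi_i$ for $i\notin S$. By (i), the output $\hat u$ is now fixed, and
\[
u_\xi-\Lambda\hat u=w+V,\qquad V=\sum_{i\in S}\xi_iU_i,
\]
with $w$ fixed. By (ii), $\E\|V\|_{H^1}^2\ge c\rho_n^2$. Expanding the fourth power gives $\E\|V\|_{H^1}^4\le3(\E\|V\|_{H^1}^2)^2$. By the Paley--Zygmund inequality, $\|V\|_{H^1}\ge c\rho_n$ with probability at least $1/12$. Since $V$ is symmetric and $\max_\pm\|w\pm V\|_{H^1}\ge\|V\|_{H^1}$, we conclude that
\begin{equation}\label{eq:pz}
\mathbb P\big(\|\hat u-u_\xi/\Lambda\|_{H^1}\ge c\rho_n/\Lambda\big)\ge\tfrac1{24}.
\end{equation}

We now choose $\Lambda$ so that $u_\xi/\Lambda$ belongs to the class with probability at least $47/48$. By (iv), $\E\|u_\xi\|_{H^s}^2\le C$. Together with (iii) and Markov's inequality, this shows that $\Lambda=C$ works for $\mathcal U_*$. In the case of $K$, the choice $\Lambda=C$ also works for $\mathcal U$.

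In the other two cases, (iv) and Hoeffding's inequality give $\mathbb P(|\partial^\beta u_\xi(z)|>\lambda)\le2e^{-c\lambda^2}$ for every $z$ and $|\beta|\le s$. These derivatives have Lipschitz constant at most $n^C$. A union bound over a grid of $n^C$ points therefore shows that $\Lambda=C\sqrt{\log n}$ works for $\mathcal U$.

With probability at least $1/48$, the function $u_\xi/\Lambda$ lies in the class and the event in \eqref{eq:pz} occurs. Hence some member of the class has expected error at least $c\rho_n/(48\Lambda)$.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 4]{JLYY} leaves the split of the product $KM$ free, and so allows $K$ to stay bounded. Its proof treats the pairs $(X_n,T_k)$ as $NK$ independent points. Theorem \ref{thm:lower} shows that a restriction is needed: accuracy $\varepsilon$ on the $C^3$ unit ball requires $K\ge c\varepsilon^{-2/3}$, however large $N$ and $M$ are. Our proofs account for the dependence between the pairs.
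\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the optimal exponents for the numbers of interior points, boundary points and times needed to solve the wave equation in $H^1$ from the samples used by SPINNs. A filtered loss attains them with $ReLU^3$ networks of fixed depth. On the $C^s$ ball, a gap of the square root of a logarithm remains in two of the three terms. We do not claim that the rate for the original loss is sharp. The results count evaluations of the data, and they do not bound the cost of evaluating or minimizing the loss.

\section{Appendix}

\subsection{Appendix for the stability estimates}\label{app:energy}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
Let $F=\Box v$ and $\delta=\|F\|_{L^2}+\|\gamma v\|_\Gamma$. Put $E(t)=\int_\Omega(v_t^2+|\nabla v|^2)\,dx$ and $E^*=\max_tE(t)$. From $E'=2\int_\Omega Fv_t+2\int_{\partial\Omega}v_t\,\dn v$ we get
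\begin{equation}\label{eq:E}
E^*\le\delta^2+C\delta\sqrt{E^*}+2\delta\|\dn v\|_{L^2(\Sigma)}.
\end{equation}
The field $q(x)=2x-(1,\dots,1)$ satisfies $q\cdot\mathbf n=1$ on every face. Multiplying $\Box v=F$ by $q\cdot\nabla v$ and integrating by parts gives
\begin{align*}
\frac12\int_\Sigma(\dn v)^2
&=\Big[\int_\Omega v_t\,q\cdot\nabla v\Big]_0^T
+\int_{\Omega_T}\big(d\,v_t^2+(2-d)|\nabla v|^2-F\,q\cdot\nabla v\big)\\
&\quad+\int_\Sigma\Big(\frac12|\nabla_{\tan}v|^2-\frac12v_t^2-\dn v\;q\cdot\nabla_{\tan}v\Big).
\end{align*}
Young's inequality applied to the last term yields $\|\dn v\|_{L^2(\Sigma)}^2\le C(E^*+\delta^2)$. Then \eqref{eq:E} gives $E^*\le C\delta^2+C\delta\sqrt{E^*}$, so $E^*\le C\delta^2$. Finally, $\|v(t)\|_{L^2(\Omega)}\le\delta+T\sqrt{E^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:filter}]
Here $\|\cdot\|$ and $(\cdot,\cdot)$ refer to $L^2(\Omega_T)$, and $D=(\nabla,\partial_t)$. Let $F=\Box v$ and $F_j(t)=\int_\Omega Fe_j\,dx$. For $L\ge R$ put
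\[
y_j(t)=\int_0^t\frac{\sin\omega_j(t-\tau)}{\omega_j}F_j(\tau)\,d\tau,\qquad
w_L=\sum_{\omega_j\le L}y_je_j,\qquad z_L=v-w_L.
\]
Then $w_L\in C^2(\overline{\Omega_T})$ and $\gamma w_L=0$. Since $y_j'+i\omega_jy_j=\int_0^te^{i\omega_j(t-\tau)}F_j(\tau)\,d\tau$, we have $\|Dw_L\|=|F|_L$. Moreover, $\Box z_L=\sum_{\omega_j>L}F_je_j$ tends to zero in $L^2(\Omega_T)$. Theorem \ref{thm:energy} therefore gives
\begin{equation}\label{eq:z}
\limsup_{L\to\infty}\|z_L\|_{H^1}\le C\|\gamma v\|_\Gamma.
\end{equation}
Now \eqref{eq:cont} follows from $|F|_R\le|F|_L\le\|Dv\|+\|Dz_L\|$.

To prove \eqref{eq:coer}, let $w=w_L-w_R$, so that $v=w_R+w+z_L$. Orthogonality of the modes gives
\begin{equation}\label{eq:w}
\|Dw\|^2=(\nabla v,\nabla w)+(v_t,w_t)-(Dz_L,Dw).
\end{equation}
The function $w$ vanishes on $\Sigma$ and contains only frequencies above $R$. Hence
\[
|(\nabla v,\nabla w)|=|(\Delta v,w)|\le R^{-1}\|\Delta v\|\,\|\nabla w\|.
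\]
Next let $p=\sum_{R<\omega_j\le L}\omega_j^{-2}y_j'e_j$. Then $-\Delta p=w_t$ and $\|\nabla p\|\le R^{-1}\|w_t\|$. All second spatial derivatives of $p$ have norm at most $\|w_t\|$, so the trace inequality gives $\|\dn p\|_{L^2(\Sigma)}\le C\|w_t\|$. Consequently,
\[
|(v_t,w_t)|=\Big|(\nabla v_t,\nabla p)-\int_\Sigma v_t\,\dn p\Big|\le C\big(R^{-1}\|v\|_{H^2}+\|\gamma v\|_\Gamma\big)\|w_t\|.
\]
Thus \eqref{eq:w} implies $\|Dw\|\le C(R^{-1}\|v\|_{H^2}+\|\gamma v\|_\Gamma+\|z_L\|_{H^1})$. Apply Poincar\'e's inequality to $w_R$ and $w$, and let $L\to\infty$ using \eqref{eq:z}. This gives
\[
\|v\|_{H^1}\le C\big(|F|_R+\|\gamma v\|_\Gamma+R^{-1}\|v\|_{H^2}\big).
\]
The Sobolev interpolation inequality on the box $\Omega_T$ shows that
\[
R^{-1}\|v\|_{H^2}\le C\|v\|_{H^1}^{\frac{s-2}{s-1}}\big(R^{1-s}\|v\|_{H^s}\big)^{\frac1{s-1}}.
\]
By Young's inequality the factor $\|v\|_{H^1}$ can be absorbed on the left, which proves \eqref{eq:coer}.
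\end{proof}

\subsection{Appendix for approximation error}\label{app:app}

We represent a spline with about $\cW^2$ coefficients exactly by a network of width $\cW$. Such quadratic use of the width is familiar for ReLU networks \cite{SYZ}.

\begin{proof}[Proof of Lemma \ref{lem:app}]
Rescale $\overline{\Omega_T}$ to $[0,1]^{d+1}$. Let $p=s+1$ and $m=k^2$ with $k\in\mathbb N$. For $-p\le i<m$, let $B_i$ be the B-spline of degree $p$ with knots $i/m,\dots,(i+p+1)/m$. These functions are $C^s$, sum to one on $[0,1]$, and satisfy $B_iB_{i'}=0$ when $|i-i'|>p$.

The standard tensor-product quasi-interpolant \cite[Chapter 12]{Sch} reproduces polynomials of degree at most $p$, and its coefficient functionals are local and uniformly bounded in the maximum norm. Subtracting local Taylor polynomials of degree $s-1$ shows that it yields a spline
\[
\bar u(z)=\sum_{\mathbf i}c_{\mathbf i}\prod_{l=1}^{d+1}B_{i_l}(z_l),\qquad
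\|u-\bar u\|_{C^q}\le Cm^{q-s}\|u\|_{C^s}\quad(0\le q\le s).
\]
It suffices to realize $\bar u$ with bounded depth and width $Ck^{d+1}$, and then to take the largest admissible $k$.

We have $z^3=\sigma(z)-\sigma(-z)$, and the translates of $z^3$ span the cubic polynomials. So the identity, the square and the product of two numbers each need one hidden layer of bounded width. Every $B_i$ is a linear combination of the functions $\sigma(z-i'/m)(z-i'/m)^{p-3}$. Hence all $B_i(z_l)$ can be computed with bounded depth and width $Cm\le Ck^{d+1}$.

Split the indices into $O(k)$ blocks $S_a$ of at most $k$ consecutive integers, and set
\[
P_a=\sum_{\operatorname{dist}(i,S_a)\le p}B_i,\qquad Q_r=\sum_{i\equiv r\ (\mathrm{mod}\ k+2p)}B_i.
\]
Suppose that $i\in S_a$ and $i\equiv r$. Then $P_aB_i=B_i$ on $[0,1]$. Any other $i'\equiv r$ has distance greater than $2p$ from $S_a$, so $P_aB_{i'}=0$. Thus $B_i=P_aQ_r$, and
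\[
\bar u(z)=\sum_{\mathbf a}\Big(\prod_lP_{a_l}(z_l)\Big)\Big(\sum_{\mathbf r}\tilde c_{\mathbf a\mathbf r}\prod_lQ_{r_l}(z_l)\Big)
\]
for suitable coefficients $\tilde c_{\mathbf a\mathbf r}$. There are $O(k^{d+1})$ products of each of the two kinds. The inner sums form one linear map, and $O(k^{d+1})$ further multiplications finish the network.
\end{proof}

\subsection{Appendix for statistical error}\label{app:sta}

\begin{lemma}\label{lem:interp}
Let $I$ be built from $n$ independent uniform points in $[0,1]^p$. Then $I$ is linear and $|IF(z)|\le C\sup|F|$. There is a random function $\ell$, not depending on $F$, such that for $q\in\{s-2,s-1\}$ and $z\in(0,1)^p$,
\[
|F(z)-IF(z)|\le C\ell(z)^q\|F\|_{C^q([0,1]^p)},\qquad \E\,\ell(z)^{2q}\le Cn^{-2q/p}.
\]
The same holds for $I_y$ on each face, with $p=d-1$ and $n=M$.
\end{lemma}

\begin{proof}
Let $\ell(z)$ be the side of the cube used at $z$, and put $\ell(z)=2$ if there is none. The pointwise bounds follow from the bounded Lebesgue constant and Taylor's formula. A dyadic cube of side $h\ge n^{-1/p}$ fails to be good with probability at most $Je^{-cnh^p}$. This also holds on a face, with a smaller $c$. Summing over dyadic $h\in[n^{-1/p},1]$ gives
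\[
\E\,\ell(z)^{2q}\le(2n^{-1/p})^{2q}+J\sum_h(2h)^{2q}e^{-cnh^p}\le Cn^{-2q/p}.\qedhere
\]
\end{proof}

From now on $\cF r(\eta)=\int e^{-i\eta\cdot z}r(z)\,dz$ denotes the Fourier transform.

\begin{lemma}\label{lem:shell}
If $r\in L^2(\mathbb R)$ is supported in $[0,T]$ and $R\ge1$, then
\[
\sum_{\omega_j\le R}|\cF r(\omega_j)|^2\le CR^{d-1}\|r\|_{L^2(\mathbb R)}^2.
\]
\end{lemma}

\begin{proof}
By comparing volumes, each interval $[l,l+1]$ with $0\le l\le R$ contains $\omega_j$ for at most $CR^{d-1}$ indices $j$. Also,
\[
\sup_{[l,l+1]}|\cF r|^2\le C\int_l^{l+1}\big(|\cF r|^2+|(\cF r)'|^2\big).
\]
Sum over the integers $l$ and apply Plancherel's theorem to $r(t)$ and $t\,r(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sta}]
By linearity we may assume $\|u^*\|_*\le1$. Let $\ell_x,\ell_t,\ell_y$ be the functions of Lemma \ref{lem:interp} for $I_x,I_t,I_y$.

The initial components of $b-\hat b$ are bounded by $C\ell_x^{s-1}$. Since $1-I_yI_t=(1-I_y)+I_yJ_t$, the lateral components are bounded by $C(\ell_y^{s-1}+\ell_t^{s-1})$. Therefore
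\begin{equation}\label{eq:b}
\E\|\hat b-b\|_\Gamma^2\le C\big(N^{-2(s-1)/d}+M^{-2(s-1)/(d-1)}+K^{-2(s-1)}\big).
\end{equation}
Likewise $|J_xf|\le C\ell_x^{s-2}$ and $|J_tf|+|J_xJ_tf|\le C\ell_t^{s-2}$, so
\begin{equation}\label{eq:J}
\E\|J_xf\|_{L^2}^2\le CN^{-2(s-2)/d},\qquad
\E\|J_tf\|_{L^2}^2+\E\|J_xJ_tf\|_{L^2}^2\le CK^{-2(s-2)}.
\end{equation}

Put $\nu_x=\mu_x-dx$ and $\nu_t=\mu_t-dt$. Expanding \eqref{eq:fhat} gives $\hat f-f=\mu_1+\mu_2+\mu_3$, where
\[
\mu_1=(J_xf)\,\nu_x\otimes dt,\qquad \mu_2=(J_tf)\,dx\otimes\nu_t,\qquad \mu_3=(J_xJ_tf)\,\nu_x\otimes\nu_t.
\]
Let $\E'$ denote expectation conditional on the points defining $I_x$ and $I_t$. The measures $\nu_x$ and $\nu_t$ are independent of these points and of each other. For fixed bounded functions $H$, the variance formula gives
\begin{gather*}
\E'\Big|\int H\,d\nu_x\Big|^2\le\frac2N\int_\Omega|H|^2,\qquad
\E'\Big|\int H\,d\nu_t\Big|^2\le\frac{2T}K\int_0^T|H|^2,\\
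\E'\Big|\iint H\,d\nu_x\,d\nu_t\Big|^2\le\frac{4T}{NK}\int_{\Omega_T}|H|^2.
\end{gather*}
The third bound follows by applying the first two in succession.

For $\mu_1$ we use $e_j^2\le2^d$, and then Lemma \ref{lem:shell} with $r=\mathbf 1_{(0,t)}J_xf(x,\cdot)$:
\[
\E'|\mu_1|_R^2\le\frac CN\int_0^T\!\!\int_\Omega\sum_{\omega_j\le R}\Big|\int_0^te^{-i\omega_j\tau}J_xf(x,\tau)\,d\tau\Big|^2dx\,dt
\le\frac{CR^{d-1}}N\|J_xf\|_{L^2}^2.
\]
For $\mu_2$ we use Bessel's inequality in $L^2(\Omega)$:
\[
\E'|\mu_2|_R^2\le\frac CK\int_0^T\sum_j\Big|\int_\Omega e_j(x)J_tf(x,\tau)\,dx\Big|^2d\tau\le\frac CK\|J_tf\|_{L^2}^2.
\]
For $\mu_3$ we use that there are at most $CR^d\le CN$ modes:
\[
\E'|\mu_3|_R^2\le\frac{CR^d}{NK}\|J_xJ_tf\|_{L^2}^2\le\frac CK\|J_xJ_tf\|_{L^2}^2.
\]
By \eqref{eq:J}, these bounds give
\[
\E|\hat f-f|_R^2\le C\big(R^{d-1}N^{-1-2(s-2)/d}+K^{-(2s-3)}\big).
\]
Adding \eqref{eq:b} completes the proof.
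\end{proof}

\subsection{Appendix for the original loss}\label{app:orig}

We use two known results.

\begin{enumerate}
\item[(A)] At fixed depth, the partial derivatives of order at most two of a $ReLU^3$ network of width $\cW$ are networks of bounded depth and width $O(\cW)$ with activations $ReLU$, $ReLU^2$, $ReLU^3$. Such networks have pseudo-dimension $O(\cW^2\log\cW)$. See \cite[Propositions 4.2 and 4.3]{JLL}, as used in \cite{JLYY}.
\item[(B)] Suppose that a class $\mathcal A$ of sets cuts at most $S$ subsets from any $2m$ points. Let $P_m$ be the empirical measure of $m$ independent points with law $P$. Then Vapnik's relative deviation bound \cite{AST} states that, for $\eta>0$,
\[
\mathbb P\big(\exists A\in\mathcal A:\ P(A)-P_m(A)>\eta\sqrt{P(A)}\big)\le4Se^{-m\eta^2/4}.
\]
\end{enumerate}

\begin{lemma}\label{lem:fast}
In the setting of Theorem \ref{thm:orig},
\[
\E\sup_{u\in\cP_0}\big(\cL(u)-4\hat\cL(u)\big)_+\le C\cB^2\cW^2\log\cW\,\frac{\log n}n.
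\]
\end{lemma}

\begin{proof}
The suprema below can be taken over a countable $C^2$-dense subset of $\cP_0$. The risk is a sum of boundedly many integrals of $r_u^2$, where $r_u=Du-Du^*$ and $D$ is $\Box$, the identity or a first partial derivative. On $\Sigma$ we also multiply by the indicator of a fixed face, which does not increase the counts below. In all cases $|r_u|\le C\cB$.

By (A), the functions $\pm Du+\text{const}$ lie in a class of pseudo-dimension at most $V=C\cW^2\log\cW$. For $y\ge0$,
\[
\{r_u^2>y\}=\{Du-\sqrt y>Du^*\}\cup\{-Du-\sqrt y>-Du^*\}.
\]
By Sauer's lemma these sets cut at most $(2m+1)^{2V}$ subsets from any $2m$ points. If $P(A)-2P_m(A)>\lambda>0$, then $P(A)-P_m(A)>\frac12\sqrt{\lambda P(A)}$. So (B) gives
\[
\mathbb P\Big(\sup_A\big(P(A)-2P_m(A)\big)>\lambda\Big)\le4(2m+1)^{2V}e^{-m\lambda/16}.
\]
Integrate this tail bound and use $r_u^2=\int_0^{C\cB^2}\mathbf 1\{r_u^2>y\}\,dy$. For every law $P$ on $\overline{\Omega_T}$ and every $m\ge2$, we obtain
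\begin{equation}\label{eq:fast}
\E\sup_{u\in\cP_0}\big(Pr_u^2-2P_mr_u^2\big)_+\le C\cB^2V\frac{\log m}m.
\end{equation}
This handles the initial terms.

For the interior term, let $P^x,P^t$ be the uniform laws and $P^x_N,P^t_K$ their empirical versions. Define
\[
Z_1(t)=\sup_u\big((P^x-2P^x_N)\,r_u^2(\cdot,t)\big)_+,\qquad
Z_2(x)=\sup_u\big((P^t-2P^t_K)\,r_u^2(x,\cdot)\big)_+.
\]
For every $u\in\cP_0$,
\[
P^tP^xr_u^2\le2P^x_NP^tr_u^2+P^tZ_1\le4P^x_NP^t_Kr_u^2+2P^x_NZ_2+P^tZ_1.
\]
The bound \eqref{eq:fast} applies to $Z_1(t)$ for each fixed $t$ and to $Z_2(x)$ for each fixed $x$. The function $Z_2$ is independent of the spatial points. Hence the last two terms have expectation at most $C\cB^2V\log n/n$. The lateral terms are treated in the same way, with the boundary points in place of the interior points.
\end{proof}

\subsection{Appendix for optimality}\label{app:lower}

We prove Lemma \ref{lem:family}. Put $\tau_0=\min\{T,1/8\}$ and $\mathcal I=(T-\tau_0,T-\tau_0/2)$. Fix a nonzero function $0\le a\in C_c^\infty(\mathcal I)$. In each dimension $p$ that occurs, fix a nonzero smooth $\theta\ge0$ supported in $\{|z|<1/2\}\subset\mathbb R^p$. Positivity and the size of the supports give
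\begin{equation}\label{eq:nonzero}
|\cF\theta(\eta)|\ge c\quad(|\eta|\le2),\qquad |\cF a(\lambda)|\ge c\quad(|\lambda|\le1).
\end{equation}
Applying the Sobolev embedding on each cube of side $h$, and then Plancherel's theorem, gives
\begin{equation}\label{eq:lattice}
\sup_x\sum_{k\in\mathbb Z^p}|H(x-hk)|^2\le Ch^{-p}\int_{\mathbb R^p}(1+h|\eta|)^{2p}|\cF H(\eta)|^2\,d\eta.
\end{equation}

\paragraph{Interior points.}
Let $h=c_0N^{-1/d}$, and let $x_1,\dots,x_L$ be the points of $h\mathbb Z^d\cap[\frac14,\frac34]^d$. Choose $c_0$ so small that $L\ge2N$. Let $G_i$ be the open ball of radius $h/2$ around $x_i$. Define $R$ by
\begin{equation}\label{eq:balance}
h^{2s+d-4}R^{2s+d-3}=1.
\end{equation}
Then $R\to\infty$ as $N\to\infty$, $R\le1/h$, and $R^{1-s}\asymp N^{-\alpha}$. Put $A(t)=a(t)\cos Rt$, and let $U$ solve
\[
\Box U=h^{s-2}\theta(x/h)A(t)\quad\text{in }\mathbb R^d\times(0,T)
\]
with zero initial data. Set $U_i(x,t)=U(x-x_i,t)$. By finite propagation speed, $U_i(\cdot,t)$ is supported within distance $h/2+\tau_0<1/4$ of $x_i$. So $U_i$ vanishes near $\Sigma$, and $\gamma U_i=0$. This gives (i). Property (iii) holds because the sources have disjoint supports and $R\le1/h$.

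The spatial Fourier transform of $U$ is $h^{s-2+d}\cF\theta(h\eta)\,y(|\eta|,t)$, where
\begin{equation}\label{eq:y}
y(\omega,t)=\int_0^t\frac{\sin\omega(t-\tau)}\omega A(\tau)\,d\tau.
\end{equation}
We claim that, for $0\le q\le s+1$,
\begin{equation}\label{eq:res}
|\partial_t^qy(\omega,t)|\le\frac{CR^q}{(R+\omega)(1+|\omega-R|)}.
\end{equation}
Indeed, $\partial_t^qy$ is given by \eqref{eq:y} with $A$ replaced by $A^{(q)}(\tau)=R^q\operatorname{Re}(a_q(\tau)e^{iR\tau})$. Here $a_q\in C_c^\infty(\mathcal I)$ is bounded in $C^2$ uniformly in $R$. If $\omega\ge R/2$, write the sine as a difference of exponentials. The trivial bound or one integration by parts then gives \eqref{eq:res}. If $\omega<R/2$, use
\[
\frac{\sin\omega(t-\tau)}\omega=\frac{t-\tau}2\int_{-1}^1e^{i\lambda\omega(t-\tau)}\,d\lambda.
\]
The resulting phase has frequency $R-\lambda\omega\ge R/2$ in $\tau$, and the amplitude $(t-\tau)a_q(\tau)$ vanishes at both endpoints. Two integrations by parts give the bound $CR^{q-2}$, which proves the claim.

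For $|\beta|\le s$, \eqref{eq:lattice} and \eqref{eq:res} yield
\[
\sum_i|\partial^\beta U_i|^2\le Ch^{2s+d-4}\int_{\mathbb R^d}(1+h|\eta|)^{2d}|\cF\theta(h\eta)|^2\frac{(R+|\eta|)^{2s-2}}{(1+||\eta|-R|)^2}\,d\eta.
\]
In polar coordinates, the integral over $|\eta|\le2R$ is at most $CR^{2s-2}R^{d-1}$. On $|\eta|>2R$ the fraction is at most $C|\eta|^{2s-4}$, so this part of the integral is at most $Ch^{-(2s+d-4)}$. By \eqref{eq:balance}, the sum is bounded by $C$. For $|\beta|=s+1$ the same calculation gives $Ch^{-2}$. This proves (iv).

For $t\ge T-\tau_0/2$ we have
\[
y_t^2+\omega^2y^2=|\cF A(\omega)|^2=\tfrac14|\cF a(\omega-R)+\cF a(\omega+R)|^2.
\]
By \eqref{eq:nonzero} and the decay of $\cF a$, this is at least $c$ when $|\omega-R|\le1$ and $R$ is large. On the shell $||\eta|-R|\le1$ we also have $h|\eta|\le2$. Plancherel's theorem, restricted to this shell, gives
\[
\|U_i\|_{H^1}^2\ge ch^{2(s-2+d)}R^{d-1}=ch^dR^{2-2s}.
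\]
Since $L\asymp h^{-d}$, this is (ii).

\paragraph{Times.}
Divide $\mathcal I$ into $L=2K$ open intervals $G_i$ of length $h=\tau_0/(4K)$, with midpoints $t_i$. Fix a nonzero $\chi\in C_c^\infty((\frac14,\frac34)^d)$. Let $U_i$ solve
\[
\Box U_i=\chi(x)\,h^{s-2}\theta\big((t-t_i)/h\big)\quad\text{in }\mathbb R^d\times(0,T)
\]
with zero initial data. Again $U_i$ vanishes near $\Sigma$, so (i) holds.

The function $A_\xi(t)=\sum_i\xi_ih^{s-2}\theta((t-t_i)/h)$ is bounded in $C^{s-2}$, which gives (iii). The spatial Fourier transform of $u_\xi$ is $\cF\chi(\eta)\,y(|\eta|,t)$, where $y$ is given by \eqref{eq:y} with $A=A_\xi$. We have $|y|+|y_t|\le C$. The equation $y_{tt}=A_\xi-\omega^2y$ then gives $|\partial_t^qy|\le C(1+\omega)^q$ for $q\le s$. Since $\cF\chi$ decays rapidly, (iv) follows.

For $t\ge T-\tau_0/2$, the energy of $U_i$ equals
\[
(2\pi)^{-d}h^{2s-2}\int|\cF\chi(\eta)|^2\,|\cF\theta(h|\eta|)|^2\,d\eta\ge ch^{2s-2}\asymp K^{-(2s-3)}/L.
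\]
This proves (ii).

\paragraph{Boundary points.}
Let $d\ge2$ and write $x=(x',x_d)$. Put $h=c_0M^{-1/(d-1)}$, and let $x_1',\dots,x_L'$ be the points of $h\mathbb Z^{d-1}\cap[\frac14,\frac34]^{d-1}$, with $c_0$ so small that $L\ge2M$. Let $G_i$ be the open ball of radius $h/2$ around $x_i'$ in the face $x_d=0$. Put
\[
A(t)=a(t)\cos(t/h),\qquad g_0(x',t)=h^s\theta(x'/h)A(t),
\]
and define, for $x_d\ge0$,
\[
U(x,t)=(2\pi)^{-d}\iint e^{i(\eta\cdot x'+\lambda t)-x_d\zeta}\,\cF g_0(\eta,\lambda)\,d\eta\,d\lambda,\qquad
\zeta=\lim_{\epsilon\downarrow0}\sqrt{|\eta|^2+(\epsilon+i\lambda)^2}.
\]
We take the principal root, so $\operatorname{Re}\zeta\ge0$ and $|\zeta|\le|\eta|+|\lambda|$.

The function $U$ is real and smooth, satisfies $\Box U=0$, and equals $g_0$ on $x_d=0$. The symbol $\zeta$ extends analytically to $\operatorname{Im}\lambda<0$ with nonnegative real part. Shifting the contour downwards shows that $U=0$ for $t<\inf\operatorname{supp}a$. Set $U_i(x,t)=U(x'-x_i',x_d,t)$. By finite propagation speed, $U_i$ vanishes near all other faces for $t\le T$. Properties (i) and (iii) follow, since the translates of $g_0$ have disjoint supports and are bounded in $C^s$.

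We have $\int|\lambda|^q|\cF A(\lambda)|\,d\lambda\le Ch^{-q}$ for $q\le s+1$. Hence, for $|\beta|\le s+1$ and uniformly in $x_d$ and $t$, the Fourier transform of $\partial^\beta U$ in $x'$ is bounded by
\[
Ch^{s+d-1}|\cF\theta(h\eta)|\,(|\eta|+h^{-1})^{|\beta|}.
\]
Then \eqref{eq:lattice} with $p=d-1$ gives $\sum_i|\partial^\beta U_i|^2\le Ch^{2(s-|\beta|)}$, which proves (iv).

For $t\ge T-\tau_0/2$, the energy of $U$ equals the total flux through the face. By Plancherel's theorem, this flux is
\[
-2\iint_{x_d=0}U_tU_{x_d}\,dx'\,dt
=2(2\pi)^{-d}\iint_{|\lambda|>|\eta|}|\lambda|\sqrt{\lambda^2-|\eta|^2}\;|\cF g_0|^2\,d\eta\,d\lambda.
\]
Restrict the integral to $|\eta|\le1/(2h)$ and $|\lambda-1/h|\le1$. For small $h$, \eqref{eq:nonzero} gives $|\cF g_0|\ge ch^{s+d-1}$ on this set. The energy is therefore at least
\[
c\,h^{-2}\,h^{2(s+d-1)}\,h^{-(d-1)}=c\,h^{2s-2}h^{d-1}\asymp M^{-2(s-1)/(d-1)}/L.
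\]
This proves (ii) and completes the proof of Lemma \ref{lem:family}.\qed

\end{document}
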